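# Sharp hardness thresholds for the Rabin index of parity games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rabin index of a parity game is the least maximal color of a coloring that preserves the parity of every simple cycle. Huth, Kuo and Piterman showed that testing whether it is at least $k$ is in P for $k=1$ and NP-hard for each fixed $k\ge2$. We prove that, for every fixed $0<\varepsilon<1$, it is NP-hard even to tell Rabin index $1$ from Rabin index at least $n-n^{\varepsilon}$ on $n$ nodes. We also determine the complexity of their test for every bound $h$ on the input colors: for fixed $2\le k\le h$, it is in P if $h=2$ and NP-complete otherwise. Finding colorings has a different threshold. If the Rabin index is promised to be at most $1$, an optimal coloring can be found in polynomial time. If it is promised to be at most $2$, then not even maximal color $n^{1-\varepsilon}$ can be achieved in polynomial time, unless P = NP.

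## 1 Introduction

A parity game is played by two players on a directed graph whose nodes carry natural numbers, called colors. The least color seen infinitely often decides a play. Many solvers slow down as the number of colors grows, so one would like to remove needless colors first.

Huth, Kuo and Piterman [7, 8] made this precise. They call two colorings equivalent if they yield the same winning regions and positional winning strategies, however the nodes are divided between the players. The *Rabin index* $\mathsf{RI}(c)$ is the least maximal color of a coloring equivalent to $c$. On $n$ nodes it lies between $0$ and $n$. Their main theorem says that deciding $\mathsf{RI}(c)\ge k$ is in P for $k=1$ and NP-hard for every fixed $k\ge2$. They also give an exact algorithm that takes exponential time, and an upper bound computable in polynomial time.

That theorem separates only neighboring values, so it leaves room for an efficient algorithm with additive error one. It also does not say whether a good coloring can be found when one is known to exist. We answer both questions and locate the point at which hardness begins. Throughout, $0<\varepsilon<1$ is fixed.

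- It is NP-hard to distinguish $\mathsf{RI}(c)=1$ from $\mathsf{RI}(c)\ge n-n^\varepsilon$ (Theorem 5).
- Distinguishing $\mathsf{RI}(c)\le1$ from $\mathsf{RI}(c)\ge n-d\ge 2$ takes polynomial time for $d=O(\log n)$. Under the Exponential Time Hypothesis (ETH), it does not for $d=\omega(\log n)$ (Theorem 5).
- For fixed $2\le k\le h$ and input colors at most $h$, deciding $\mathsf{RI}(c)\ge k$ is in P if $h=2$ and NP-complete if $h\ge3$ (Theorem 4).
- Under the promise $\mathsf{RI}(c)\le1$, an optimal coloring can be computed in polynomial time (Theorem 1), although checking that promise is coNP-complete.
- Under the promise $\mathsf{RI}(c)\le2$, no polynomial-time algorithm finds an equivalent coloring with maximal color at most $n^{1-\varepsilon}$, unless P = NP (Theorem 6).

The case $h=2$ needs the most work. It rests on an algorithm that finds a simple cycle with both a red and a blue edge, provided the remaining edges form an acyclic graph (Theorem 2). That problem contains the directed not-shortest path problem, which was open until the work of Chen, Wein and Zhang [3].

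**Outline of paper.** Section 2 fixes notation and states the results we use. Section 3 describes the least equivalent coloring. Section 4 contains the algorithms, Section 5 classifies the decision problems, and Section 6 treats approximation. We discuss related work in Section 7 and conclude in Section 8.

## 2 Background

A *colored arena* $(V,E,c)$ is a finite directed graph in which every node has a successor, together with a coloring $c\colon V\to\mathbb N$. Self-loops are allowed. We put $n=|V|$ and $\mu(c)=\max_v c(v)$.

A path or cycle is *simple* if it repeats no node. Its *color* is the least color of its nodes. A cycle is *even* or *odd* according to its color under the input coloring $c$. The *inner* nodes of a path are those between its two ends. Disjoint always means node-disjoint.

We use equivalence only through the following characterization.

**Proposition 1** ([7, Proposition 1]). *Colorings $c$ and $c'$ are equivalent, written $c\equiv c'$, iff the $c$-color and the $c'$-color of every simple cycle have the same parity.*

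Thus $\mathsf{RI}(c)=\min\{\mu(c')\mid c'\equiv c\}$. The Rabin index of a disjoint union is the maximum over its parts. A nondecreasing, parity-preserving renumbering turns $c$ into an equivalent *compressed* coloring, whose colors form an interval starting at $0$ or $1$. Hence $\mathsf{RI}(c)\le n$.

A node $w$ lies on a simple cycle of color $c(w)$ iff it lies on a cycle among the nodes of color at least $c(w)$. So odd simple cycles, and even ones, can be found in polynomial time.

An instance of 2DP is a directed graph with distinct nodes $s_0,t_0,s_1,t_1$. It is *positive* if it has disjoint paths from $s_0$ to $t_0$ and from $s_1$ to $t_1$, and *negative* otherwise.

**Proposition 2** (Fortune, Hopcroft and Wyllie [5]).

1. *2DP is NP-complete.*
2. *Fix $r$. Given an acyclic directed graph and $r$ pairs of nodes, one can in polynomial time find disjoint paths joining the pairs, or report that none exist.*

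The reduction from 3-SAT in [5] uses one switch of constant size per literal occurrence, so it has linear size. By sparsification [9], ETH therefore gives a $\delta>0$ such that 2DP on $N$ nodes cannot be decided in time $O(2^{\delta N})$.

## 3 Rabin Index

We first show that each equivalence class of colorings has a pointwise least member. The peeling argument is a familiar one, compare [12] and [11, Theorem 2.8].

**Definition 1.** Let $U_0=V$. Let $U_{i+1}$ be the set of nodes on those simple cycles within $U_i$ whose color has the parity of $i+1$. Put $c_*(v)=\max\{i\mid v\in U_i\}$.

In particular, $U_1$ is the union of all odd simple cycles.

**Lemma 1.** *The coloring $c_*$ is well defined and equivalent to $c$, and $c_*\le c'$ holds pointwise for every $c'\equiv c$. Hence $\mathsf{RI}(c)\ge k$ iff $U_k\neq\emptyset$.*

**Proof:** Let $c'\equiv c$. We show by induction that $c'\ge i$ on $U_i$. A cycle that contributes to $U_{i+1}$ has $c'$-color at least $i$. That color has the parity of $i+1$, so it is at least $i+1$. Thus $c_*$ is finite and $c_*\le c'$.

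A simple cycle of $c_*$-color $i$ lies within $U_i$ but not within $U_{i+1}$. So its $c$-color has the parity of $i$, which proves $c_*\equiv c$. ∎

**Lemma 2.** *Deciding $\mathsf{RI}(c)\ge k$ is in NP, even if $k$ is part of the input. All sets $U_i$ can be computed in time $2^n n^{O(1)}$.*

**Proof:** We may assume $k\le n$. A certificate lists sets $W_0=V,W_1,\dots,W_k$ with $W_k\ne\emptyset$. For each $i\ge1$ and $v\in W_i$, it also gives a simple cycle through $v$ within $W_{i-1}$ whose color has the parity of $i$. Induction gives $W_i\subseteq U_i$. Conversely, if $U_k\neq\emptyset$, the sets $U_i$ themselves yield a certificate.

For the second claim, list the node sets of all simple cycles by dynamic programming over subsets [6], and apply Definition 1. ∎

## 4 Computing the Rabin Index

### 4.1 Arenas of Rabin index at most one

By Lemma 1, $\mathsf{RI}(c)\le1$ means that every simple cycle within $U_1$ is odd. We can then reroute cycles inside $U_1$ without changing their parity. The algorithm in Figure 1 exploits this by trying only one path for each pair of nodes.

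```
oddNodes(V,E,c) {
  U = {};
  for (w in V with c(w) odd)
    if (some simple cycle through w has color c(w))
      add the nodes of one such cycle to U;
  repeat {
    for (each strongly connected component S of the subgraph
         induced by U, and all y,x in S)
      fix a simple path P(y,x) from y to x within S;
    if (for some S,y,x the path P(y,x) has an odd color g, and there is
        a path Q from x to y with at least one inner node, whose inner
        nodes are distinct, lie outside S, and have color >= g)
      add the nodes of Q to U;
    else return U;
  }
}
```

*Figure 1: Algorithm `oddNodes`. For $x=y$, the path $P(y,x)$ is a single node.*

**Lemma 3.** *Algorithm `oddNodes` runs in time $O(n^3|E|)$. Its output $U$ has these properties:*

1. *$U\subseteq U_1$, and $U$ contains every least-colored node of every odd simple cycle.*
2. *If $\mathsf{RI}(c)\le1$, then $U=U_1$.*

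**Proof:** Whenever $Q$ is added, $P(y,x)$ and $Q$ form an odd simple cycle. Together with the initial loop, this proves item 1. That cycle meets $S$ and also leaves $S$, so it was not contained in $U$. Hence $U$ grows in every round but the last. Each round needs $O(n^2)$ graph searches.

For item 2, suppose that $\mathsf{RI}(c)\le1$ and that $v\in U_1\setminus U$ at termination. In the subgraph induced by $U_1$, contract each component $S$ of the last round to one node. The node $v$ still lies on a cycle, and hence on a simple cycle. Expand each contracted node on this cycle to $P(y,x)$, where $y$ is the point of entry and $x$ the point of exit.

The result is a simple cycle $C$ through $v$ within $U_1$, so $C$ is odd. By item 1, a least-colored node of $C$ lies in some component $S$. The cycle meets $S$ in exactly one path $P(y,x)$, which therefore has the color of $C$. The rest of $C$ has $v$ as an inner node and qualifies as $Q$. So the algorithm would not have stopped. ∎

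**Theorem 1.** *Given a colored arena with $\mathsf{RI}(c)\le1$, the optimal coloring $c_*$ can be computed in time $O(n^3|E|)$.*

**Proof:** Here $c_*$ is the indicator function of $U_1$, which Lemma 3 computes. ∎

### 4.2 Mixed cycles

We will see that it is hard in general to check whether $U=U_1$. For $\mu(c)\le2$, the check reduces to the following graph problem.

**Definition 2.** A *marked graph* is a directed graph in which each edge is *red*, *blue* or *plain*, and whose plain edges form an acyclic graph. Red and blue edges are *marked*. A *mixed cycle* is a simple cycle with both a red and a blue edge.

Consider a marked graph that has a mixed cycle. Fix a linear order $<$ on its nodes along which plain edges increase, and a mixed cycle $C$ with the fewest marked edges. Then:

> (Min) No mixed cycle uses only plain edges and edges of $C$ while omitting a marked edge of $C$.

Deleting the marked edges splits $C$ into plain paths, which we call *segments*. A segment may be a single node.

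The marks around $C$ form alternating maximal runs. Choose a blue run and the red run that follows it. Then $C$ traverses, in this order,
$$Z_0,\quad M_0,\quad Z_1,\quad M_1,\quad Z_2 .$$
Here each $Z_i$ is a segment, and $M_i$ is the subpath from the last node of $Z_i$ to the first node of $Z_{i+1}$. The marked edges of $M_0$ are the blue run, and those of $M_1$ are the red run.

Each $M_i$ begins and ends with a marked edge, possibly the same one, and the edge of $C$ leaving $Z_{i+1}$ has the opposite mark. If there are only two runs, then $Z_2=Z_0$. Otherwise the three segments are distinct. Let $I_i$ be the set of inner nodes of $M_i$.

A *detour* is a plain path that has both ends on $Z_0$, has no inner node on $Z_0$, and visits a node of $C$ outside $Z_0\cup Z_1$. We write $T<T'$ if all nodes of $T$ are smaller than all nodes of $T'$. Put $K=2^{18}$.

**Lemma 4.** *There are no detours $T_1<T_2<\dots<T_K$.*

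**Proof:** Suppose that there are. We first determine the shape of a detour, then pass to 16 detours that behave alike, and finally contradict (Min).

**1. Shape of a detour.** A *bridge* is a plain path with at least one edge, both ends on $C$, and no inner node on $C$. Suppose a bridge leads from $a$ to a node $b$ in another segment. Together with the part of $C$ from $b$ to $a$, it forms a simple cycle that omits a marked edge of $C$. By (Min), that part of $C$ cannot carry both marks. For $i\in\{0,1\}$ this gives:

> (B) A bridge that ends in $Z_i\cup I_i$ either has both ends in $Z_i$, or starts in $I_i\cup Z_{i+1}$.

Each $T_j$ is a concatenation of bridges, and its last bridge does not start in $Z_0$. Read the nodes of $C$ on $T_j$ backwards. By (B), we see one node of $Z_0$, zero or more nodes of $I_0$, one or more nodes of $Z_1$, zero or more nodes of $I_1$, and then a node of $Z_2$.

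So for $i=0,1$, the detour $T_j$ has a subpath $R_{i,j}$ from $Z_{i+1}$ to $Z_i$ whose inner nodes meet $C$ only in $I_i$. We call it a *rung*. The two rungs of $T_j$ share no inner node.

If $Z_2=Z_0$, the backward reading covers all of $T_j$. In that case $R_{0,j}$ meets $I_0$ or $R_{1,j}$ meets $I_1$, by the definition of a detour.

Let $L_j$ be the prefix of $T_j$ up to its first node in $Z_2$. It is a single node if $Z_2=Z_0$. By (B), the first node of $T_j$ in $I_0\cup Z_1\cup I_1$ is reached by a bridge from $Z_2$. Hence the inner nodes of $L_j$ avoid $Z_0,Z_1,Z_2,I_0$ and $I_1$.

Each $Z_i$ is plain, so it meets the detours in the order of their indices.

**2. Making the detours uniform.** Relative to a set $J$ of indices, call $M_i$

- *free* if no $R_{i,j}$ with $j\in J$ meets $I_i$;
- *ascending* if all these rungs meet $I_i$ and, for all $j<j'$ in $J$, every node of $I_i\cap R_{i,j}$ precedes every node of $I_i\cap R_{i,j'}$ along $M_i$;
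- *descending* if all these rungs meet $I_i$ and, for all $j<j'$ in $J$, some node of $I_i\cap R_{i,j'}$ precedes some node of $I_i\cap R_{i,j}$ along $M_i$.

At least $2^{16}$ indices $j$ agree, for both $i$, on whether $R_{i,j}$ meets $I_i$. If these rungs do meet $I_i$, the condition on pairs $j<j'$ in the second item defines a strict partial order. A partial order on $r^2$ elements has a chain or an antichain of size $r$.

Applying this for $i=0$ and then for $i=1$ leaves 16 indices relative to which each $M_i$ is free, ascending or descending. Renumber them $1,\dots,16$.

Let $M_i$ be descending and $j<j'$. Then $M_i$ has a subpath within $I_i$ from $R_{i,j'}$ to $R_{i,j}$ with no inner node on either rung. Prepend the prefix of $R_{i,j'}$ and append the suffix of $R_{i,j}$. We obtain a simple path $S_i(j',j)$ from $Z_{i+1}\cap T_{j'}$ to $Z_i\cap T_j$. It ends below its start, so it contains a marked edge of $M_i$. It does not contain the first edge of $M_i$.

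In the next two cases we describe a cycle by a list of paths. The end of each path is joined to the start of the next, cyclically, by moving forward along the segment $Z_i$ that contains both.

**3. Both $M_0$ and $M_1$ are descending.** Take the cycle
$$S_0(3,1),\quad L_2,\quad S_1(3,1).$$
The inner nodes of these three paths are pairwise distinct and avoid $Z_0,Z_1,Z_2$. The cycle uses $Z_0$ from $T_1$ to $T_2$, then $Z_2$ from $T_2$ to $T_3$, and $Z_1$ from $T_1$ to $T_3$. So it is simple, also when $Z_0=Z_2$. It is mixed and omits the first edge of $M_0$, contradicting (Min).

**4. Exactly one is descending.** Let $M_i$ be the other one. Define a path $A$ that starts at the last node of $Z_i$ and follows $C$ until it first meets $R_{i,1}$. From there it follows that rung to $Z_i$.

If $M_i$ is ascending, then $A$ leaves $M_i$ before meeting any rung $R_{i,j}$ with $j>1$. If $M_i$ is free, then $A$ uses all of $M_i$, and $Z_{i+1}$ only as far as $T_1$. In both cases $A$ avoids $R_{i,5}$. Take the cycle given by this table.

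| $i$ | Paths | Use of $Z_0$ | Use of $Z_1$ | Use of $Z_2$ |
|---|---|---|---|---|
| 0 | $A,\ L_2,\ S_1(4,3),\ R_{0,5}$ | $T_1$ to $T_2$; $T_5$ to end | start to $T_1$ (if free); $T_3$ to $T_5$ | $T_2$ to $T_4$ |
| 1 | $A,\ S_0(3,2),\ L_4,\ R_{1,5}$ | $T_2$ to $T_4$ | $T_1$ to $T_3$; $T_5$ to end | start to $T_1$ (if free); $T_4$ to $T_5$ |

Outside $Z_0,Z_1,Z_2$, the four paths are disjoint. The table shows that no node of these segments is repeated, also when $Z_0=Z_2$. The cycle contains the first edge of $M_i$ and a marked edge of $M_{1-i}$, but omits the first edge of $M_{1-i}$. This contradicts (Min).

**5. Neither is descending.** View each $I_i$ as a subpath of $M_i$. From the cyclic list
$$Z_0,\quad Z_2,\quad I_1,\quad Z_1,\quad I_0$$
drop $Z_2$ if it equals $Z_0$, and drop $I_i$ if $M_i$ is free. Call the remaining paths *rails*, and let $q$ be their number. By step 1, $M_0$ and $M_1$ are not both free when $Z_2=Z_0$. So $3\le q\le5$.

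Each $T_j$ contains a *crossing* from every rail to the next rail in the list, with no inner node on any rail. The crossings are:

- the path $L_j$, if $Z_2\ne Z_0$;
- the rung $R_{i,j}$, if $M_i$ is free;
- the prefix of $R_{i,j}$ up to its first node in $I_i$, and its suffix from its last node in $I_i$, if $M_i$ is ascending.

On each rail, the ends of crossings appear in the order of $j$. No crossing meets $I_i$ when $M_i$ is free.

For $i=0,1$, put token $i$ on the first node of $I_i$ if $M_i$ is ascending, and on the first node of $Z_{i+1}$ if $M_i$ is free. The tokens are on different rails. A *move* takes one token to the next rail, which must be unoccupied. We claim that at most 16 moves bring token $0$ to $Z_1$ and token $1$ to $Z_0$.

Number the rails modulo $q$. Represent the positions of the tokens by integers $a<b<a+q$, and their targets by integers $a'\in[b,b+q)$ and $b'\in(a',a'+q)$. Until both targets are reached, increase $a$ if $a<a'$ and $a+1<b$, and increase $b$ otherwise.

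When $b$ is increased, either $a=a'$ and $b+1\le b'<a+q$, or $b=a+1\le a'<b'$ and $b+1=a+2<a+q$. So $a<b<a+q$ is preserved and no target is overshot. Each token moves at most $2(q-1)\le8$ times, which proves the claim.

Perform the $j$-th move along the crossing in $T_j$. Otherwise let the tokens travel forward on their rails, finishing at the last nodes of $Z_1$ and $Z_0$. A rail that has been used is entered again only at a later move than the one that vacated it. The tokens therefore trace disjoint simple paths.

Join the last node of $Z_i$ to the start of token $i$ along $M_i$, for $i=0,1$. This yields a simple cycle through the first edges of $M_0$ and $M_1$, so it is mixed. If some $M_i$ is ascending, the cycle omits the last edge of $M_i$. Otherwise $Z_2\ne Z_0$, and it omits the marked edge of $C$ leaving $Z_2$. Again (Min) is contradicted. ∎

So a bounded number of edges suffices to block all detours. Following the plan of Chen, Wein and Zhang [3], we guess these edges and route disjoint paths through them.

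**Theorem 2.** *Whether a marked graph has a mixed cycle can be decided in polynomial time.*

**Proof:** Try all choices of a red edge $(u',u)$, a blue edge $(v,v')$, nodes $y,y'$, and a set $F$ of at most $2K$ plain edges.

For each choice, look for disjoint plain paths $P$ from $u$ to $v$ and $P'$ from $y$ to $y'$ such that $P$ contains $F$. The edges of $F$ must occur on $P$ in increasing order. So this is an instance of Proposition 2(2) with at most $2K+2$ pairs, some of which may ask for a single node.

If a solution is found, test whether there is a path from $v'$ to $u'$ that avoids $P$, and accept if there is. This takes polynomial time, and acceptance exhibits a mixed cycle.

Conversely, suppose that a mixed cycle exists, and choose $C$, $Z_0$ and $Z_1$ as above. Select a detour whose last node $b_1$ is least. Among the detours starting above $b_1$, select one whose last node $b_2$ is least, and so on. By Lemma 4 this stops after fewer than $K$ steps. Every detour, say from $a$ to $b$, then satisfies $a\le b_j\le b$ for some $j$.

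Let $F$ consist of the edges of $Z_0$ incident with some $b_j$. Let $(u',u)$ and $(v,v')$ be the edges of $C$ entering and leaving $Z_0$, and let $y$ and $y'$ be the first and last nodes of $Z_1$. For this choice $(Z_0,Z_1)$ is a solution, so the algorithm finds some solution $(P,P')$.

Suppose that $P$ contains a detour from $a$ to $b$, and take $j$ with $a\le b_j\le b$. The path $P$ is increasing and visits $b_j$, so $b_j$ lies on the detour. Since $b_j\in Z_0$, it is an end of the detour. Then the first or last edge of the detour belongs to $F$. This is impossible, because a detour has inner nodes and none of them is on $Z_0$.

Hence $P$ avoids all nodes of $C$ outside $Z_0\cup Z_1$. Follow $C$ from $v'$ to $u'$, using $P'$ in place of $Z_1$. This walk avoids $P$, so the algorithm accepts. ∎

### 4.3 Arenas with maximal color at most two

**Theorem 3.** *If $\mu(c)\le2$, then $\mathsf{RI}(c)$ and an equivalent coloring attaining it can be computed in polynomial time.*

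**Proof:** Compute $U$ with `oddNodes`. If $U$ is empty, there is no odd simple cycle, and the constant coloring $0$ is optimal. If $U$ contains an even simple cycle, then $U_2\ne\emptyset$, so $\mathsf{RI}(c)=2$ and $c$ is optimal.

In the remaining case, $\mathsf{RI}(c)=1$ iff $U=U_1$. One direction is Lemma 3, and the other holds because $U$ contains no even simple cycle. The optimal coloring is then the indicator function of $U$ if $U=U_1$, and $c$ otherwise.

To test whether $U=U_1$, delete the nodes of color $0$. Make an edge blue if its source is outside $U$, red if its source is in $U$ and has color $1$, and plain otherwise. A plain simple cycle would be an even cycle within $U$, so we have a marked graph.

Every odd simple cycle avoids color $0$ and has a node of color $1$, which is in $U$ by Lemma 3. The mixed cycles are therefore exactly the odd simple cycles not contained in $U$. Theorem 2 decides whether there is one. ∎

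## 5 Complexity

All our lower bounds use one gadget. Given an instance $D$ of 2DP, add a self-loop at every node. Also add edges in both directions between $s_0$ and $s_1$, and between $t_0$ and $t_1$. Disjoint simple paths from $s_0$ to $t_0$ and from $s_1$ to $t_1$ cannot use these edges, so the answer is unchanged. From now on all instances have this form.

To *attach* a node $x$ whose color has parity $p$ to $D$ means to add the edges $(t_p,x)$ and $(x,s_{1-p})$.

**Lemma 5.** *Let a colored arena contain $D$ and a set $X$ of nodes attached to $D$, with no further edges within $D\cup X$. Suppose that every color in $D$ is at least every color in $X$.*

1. *If $D$ is negative, no simple cycle within $D\cup X$ has two nodes of $X$.*
2. *Let $D$ be positive, and let $x,y\in X$ have colors $c(x)<c(y)$ of different parity. Then every $c'\equiv c$ satisfies $c'(x)<c'(y)$, and $c'(x)$ has the parity of $c(x)$.*

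**Proof:** **1.** Attached nodes of equal parity have the same unique successor in $D\cup X$. So a simple cycle has at most one attached node of each parity. If it has both, deleting them leaves disjoint paths in $D$ from $s_0$ to $t_0$ and from $s_1$ to $t_1$.

**2.** Let $P_0,P_1$ be disjoint simple paths that solve $D$. With $x$ and $y$ they form a simple cycle $C$ of color $c(x)$. Let $p$ be the parity of $c(y)$. The added edges give two further simple cycles,
$$y,\ P_{1-p},\ t_p\qquad\text{and}\qquad y,\ s_{1-p},\ P_p .$$
Both have color $c(y)$, and together they cover exactly the nodes of $C$ other than $x$.

Let $z$ minimize $c'$ on $C$. Then $c'(z)$ has the parity of $c(x)$. If $z\neq x$, then $z$ also minimizes $c'$ on one of the two further cycles, so $c'(z)$ has the parity of $c(y)$. This is impossible, so $x$ is the unique minimizer. ∎

For $2\le k\le h$, let $A(D,k,h)$ be the arena obtained by giving all nodes of $D$ color $h$ and attaching nodes $x_1,\dots,x_k$ with $c(x_i)=i$.

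**Lemma 6.** *If $D$ is positive, the Rabin index of $A(D,k,h)$ lies between $k$ and $h$. If $D$ is negative, it equals $1$ for odd $h$, and is at most $2$ for even $h$.*

**Proof:** If $D$ is positive, Lemma 5 gives $1\le c'(x_1)<\dots<c'(x_k)$ for every $c'\equiv c$. The upper bound is $\mu(c)=h$.

If $D$ is negative, a simple cycle either avoids all $x_i$ and has color $h$, or contains exactly one $x_i$ and has color $i$. For odd $h$, give the $x_i$ with even $i$ color $0$ and all other nodes color $1$. For even $h$, give the $x_i$ with odd $i$ color $1$ and all other nodes color $2$. In each case all parities are preserved. For odd $h$, the self-loops rule out Rabin index $0$. ∎

**Theorem 4.** *Fix $2\le k\le h$. On colored arenas with $\mu(c)\le h$, deciding $\mathsf{RI}(c)\ge k$ is in P if $h=2$, and NP-complete if $h\ge3$. With no bound on $\mu(c)$, it is NP-complete for every fixed $k\ge2$.*

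**Proof:** The upper bounds are Theorem 3 and Lemma 2. For hardness, apply Lemma 6 to $A(D,2,3)$ if $k=2$, and to $A(D,k,k)$ if $k\ge3$. ∎

The remaining pairs $(k,h)$ are easy: $k=1$ asks for an odd simple cycle, and for $k>h$ the answer is always no.

We can also classify questions about the exact value. Recall that DP consists of the intersections of a language in NP with one in coNP. The class $\Theta_2^p$ is polynomial time with logarithmically many NP queries.

**Corollary 1.** *Deciding $\mathsf{RI}(c)=k$ is coNP-complete for $k=1$, and DP-complete for every fixed $k\ge3$. Deciding whether $\mathsf{RI}(c)$ is odd is $\Theta_2^p$-complete.*

**Proof:** Membership follows from Lemma 2, using the polynomial test for Rabin index $0$ in the first claim and binary search in the last.

The arena $A(D,2,3)$ has Rabin index $1$ iff $D$ is negative. For $k\ge3$, the disjoint union of $A(D,k,k)$ and $A(D',k+1,k+1)$ has Rabin index $k$ iff $D$ is positive and $D'$ is negative.

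For the last claim we use Wagner's criterion [14]. It says that a problem is $\Theta_2^p$-hard if the following task reduces to it in polynomial time: given instances $D_1,\dots,D_{2r}$ of an NP-complete problem, with the positive ones listed first, decide whether their number is odd. Let $D_0$ be a fixed positive instance. The disjoint union of the arenas $A(D_i,i+2,i+2)$ for $0\le i\le2r$ has Rabin index $2$ plus that number. ∎

## 6 Approximating the Rabin Index

We first consider approximating the value. In $A(D,k,h)$, one copy of $D$ supports arbitrarily many colors at the cost of one node each. This gives a gap that spans almost the whole range.

**Theorem 5.**

1. *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\mathsf{RI}(c)=1$ from $\mathsf{RI}(c)\ge n-n^\varepsilon$.*
2. *Given an integer $0\le d\le n-2$, one can distinguish $\mathsf{RI}(c)\le1$ from $\mathsf{RI}(c)\ge n-d$ in time $2^d$ times a polynomial in the input size.*
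3. *Assume ETH, and let $d(n)\le n-2$ satisfy $d(n)/\log n\to\infty$. Then no polynomial-time algorithm distinguishes $\mathsf{RI}(c)=1$ from $\mathsf{RI}(c)\ge n-d(n)$.*

**Proof:** Let $D$ have $N$ nodes. The arena $A(D,k,2k+1)$ has $n=N+k$ nodes. By Lemma 6, its Rabin index is $1$ if $D$ is negative, and at least $n-N$ if $D$ is positive.

**1.** Take $k=N^{\lceil1/\varepsilon\rceil}$, so that $N\le n^\varepsilon$.

**2.** Compress $c$. Let $j\ge0$ be the even number in $\{n-d-3,\,n-d-2\}$, and let $T=\{v\mid c(v)\ge j\}$. Answer "large" iff $|T|\le d+4$ and there is an even simple cycle all of whose nodes lie on odd simple cycles within $T$. This can be tested in the stated time by listing the node sets of simple cycles within $T$.

If the answer is "large", then $U_2\neq\emptyset$, so $\mathsf{RI}(c)\ge2$.

Conversely, let $\mathsf{RI}(c)\ge n-d$. The compressed coloring uses each of the colors $1,\dots,j-1$, so $|T|\le n-j+1\le d+4$. By Lemma 1 we have $U_j\subseteq T$ and $U_{j+2}\ne\emptyset$. So $U_{j+1}$ contains an even simple cycle, and each of its nodes lies on an odd simple cycle within $U_j$. The answer is "large".

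**3.** Suppose that there is such an algorithm. Fix $\eta>0$, and take $n=\lceil2^{\eta N}\rceil$ and $k=n-N$. For large $N$ we have $k\ge2$ and $d(n)\ge N$. The algorithm then decides $D$ in time $O(2^{a\eta N})$, where the constant $a$ does not depend on $\eta$. For small $\eta$ this contradicts ETH. ∎

Hardness of the value does not imply that good colorings are hard to find, since we cannot efficiently verify a proposed coloring. Indeed, Theorem 1 optimally colors all arenas on the low side of this gap. Finding colorings becomes hard one level higher.

**Theorem 6.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm returns, for every colored arena with $\mathsf{RI}(c)\le2$, a coloring $c'\equiv c$ with $\mu(c')\le n^{1-\varepsilon}$.*

**Proof:** Let $D_0,D_1$ be instances of 2DP with at most $N$ nodes each, and put $k=2(N+2)^{\lceil1/\varepsilon\rceil}$. Build an arena with nodes $x_0,\dots,x_k$, where $c(x_i)=i$. For each $i<k$, add a fresh copy $H_i$ of $D_{i\bmod2}$, give its nodes the even color $k$, and attach $x_i$ and $x_{i+1}$ to it. This arena has $n\le k(N+2)$ nodes, so $n^{1-\varepsilon}<k$.

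Each $x_i$ separates the earlier copies from the later ones. Hence every simple cycle lies within some $H_i\cup\{x_i,x_{i+1}\}$.

**1. If $D_0$ or $D_1$ is negative, then $\mathsf{RI}(c)\le2$.** Suppose $D_1$ is negative. By Lemma 5, a simple cycle through both $x_i$ and $x_{i+1}$ exists only for even $i$. We get an equivalent coloring by giving $x_i$ the color $i\bmod2$ and all other nodes color $2$.

If $D_0$ is negative, such a cycle exists only for odd $i$. We then give the $x_i$ with odd $i$ color $1$ and all other nodes color $2$.

**2. Any $c'\equiv c$ with $\mu(c')<k$ identifies a negative instance.** There is an $i$ with $c'(x_i)\ge c'(x_{i+1})$. By Lemma 5, $D_{i\bmod2}$ is negative.

**3. Deciding satisfiability.** Assume that the algorithm exists. We use Selman's self-reduction argument [13]. Given a formula, set one variable to $0$ and to $1$, and reduce the two resulting formulas to instances $D_0$ and $D_1$. Run the algorithm on the arena above, stopping it at its polynomial time bound.

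If it returns a coloring with $c'(x_i)\ge c'(x_{i+1})$ for some $i$, discard the formula belonging to $D_{i\bmod2}$. Otherwise discard either formula. Continue with the one that remains.

This preserves satisfiability. If both formulas are satisfiable, the choice is irrelevant. If exactly one is, step 1 gives the promise and step 2 shows that we discard the other. After all variables are set, we evaluate the formula. So SAT is in P. ∎

## 7 Related work

The Rabin index of games and its NP-hardness are due to Huth, Kuo and Piterman [7]. The journal version [8] announces the same complexity bounds. Their notion adapts the index of deterministic parity automata, which Carton and Maceiras [2] compute in polynomial time. In that setting all cycles matter, whether simple or not. The same holds for the abstract Rabin index of [7], which can exceed the Rabin index by an unbounded amount. Theorem 5 shows that, unless P = NP, every polynomial-time upper bound has this defect.

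Our proofs do not use the reduction printed in [7]. For threshold $k$, that reduction has only colors up to $k$. By Theorem 3, such a reduction cannot work for $k=2$ unless P = NP. Their theorem is true as stated, as Theorem 4 confirms, but for $k=2$ our proof needs the color $3$.

Loho, Maat and Skomra [11] study the signs of simple cycles under edge weights and priorities. They characterize the patterns that come from priorities by a peeling argument close to Lemma 1, which also resembles Rivest's construction of decision lists [12]. They prove hardness of realizability and of distinguishing two patterns. Our results concern the number of colors needed.

Chen, Wein and Zhang [3] solve the next-to-shortest path problem in positively weighted directed graphs; see also Li [10]. Its decision version asks for a simple path from $s$ to $t$ that is not shortest. This is a mixed cycle problem with one red edge, from $t$ to $s$. The plain edges are those on shortest paths from $s$, and all others are blue.

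We took from [3] the plan of guessing a few edges, routing disjoint paths through them, and arguing by minimality. Lemma 4 makes this plan work with arbitrarily many edges of both marks. In their special case, their algorithm is far faster and also optimizes length.

Replicating an instance of 2DP to obtain inapproximability has a precedent in the work of Björklund, Husfeldt and Khanna on longest paths [1]. Finally, polynomial-time algorithms for solving parity games have recently been reported, see for example [4]. They solve a game with given ownership of nodes, and our results are independent of them.

## 8 Conclusions

We strengthened the NP-hardness of the Rabin index to a gap between $1$ and $n-n^\varepsilon$. Under ETH, a logarithmic distance from $n$ is exactly where such gaps become tractable. If P ≠ NP, two further thresholds are sharp. The Rabin index can be computed in polynomial time for input colors up to $2$, but not up to $3$. An optimal coloring can be found in polynomial time under the promise $\mathsf{RI}(c)\le1$, but not under the promise $\mathsf{RI}(c)\le2$.

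Two questions remain. The exponent in Theorem 2 is enormous, and we made no attempt to reduce it. Also, Corollary 1 omits the test $\mathsf{RI}(c)=2$ on unrestricted arenas. That test is in DP by Lemma 2, but we have not determined its exact complexity.

## References

1. A. Björklund, T. Husfeldt, S. Khanna. Approximating longest directed path. ECCC report TR03-032, 2003.
2. O. Carton, R. Maceiras. Computing the Rabin index of a parity automaton. *RAIRO Theor. Inform. Appl.* 33(6), 1999.
3. K. Chen, N. Wein, Y. Zhang. A polynomial-time algorithm for the next-to-shortest path problem on positively weighted directed graphs. arXiv:2511.04345, 2025.
4. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
5. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.
6. M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM* 10(1), 1962.
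7. M. Huth, J. H.-P. Kuo, N. Piterman. The Rabin index of parity games. GandALF 2013. arXiv:1307.4466.
8. M. Huth, J. H.-P. Kuo, N. Piterman. The Rabin index of parity games: its complexity and approximation. *Inform. and Comput.* 245, 2015.
9. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4), 2001.
10. S. Li. Local representatives and shortest completions for next-to-shortest paths in directed graphs. arXiv:2609.22940, 2026.
11. G. Loho, M. Maat, M. Skomra. Cycle patterns and mean payoff games. arXiv:2503.17294, 2025.
12. R. L. Rivest. Learning decision lists. *Machine Learning* 2, 1987.
13. A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory* 13, 1979.
14. K. W. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theoret. Comput. Sci.* 51, 1987.
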